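\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}

\title{A Consistent Correction of the Commute Distance on Large Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The commute distance is meant to reflect the cluster structure of a graph, but on large neighborhood graphs it depends only on the degrees of the two nodes. The standard remedy, the amplified commute distance of von Luxburg, Radl and Hein, subtracts the degree terms. We prove that it also degenerates, in every dimension $d\ge2$, as does any nonnegative correction obtained by subtracting node terms. We then show that centering the temperatures of the underlying Dirichlet problem gives a parameter-free distance that converges uniformly to a metric on the data domain and makes nearest-seed classification consistent.
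\end{abstract}

\section{Introduction}

When a unit current enters a conductor at a point $x$ and leaves it at a point $y$, the potential $u$ satisfies
\begin{equation}\label{eq:ohm}
-\operatorname{div}(\sigma\nabla u)=\delta_x-\delta_y,
\end{equation}
where $\sigma$ is the conductivity. The same equation describes the steady flow of heat. In dimension $d\ge2$, the resistance between $x$ and $y$ is infinite, because the energy diverges at the two contacts.

On a graph, the discrete version of \eqref{eq:ohm} defines the effective resistance, which is proportional to the commute time of the random walk \citep{chandra}. This {\it commute distance} is used for recommendation \citep{fouss}, link prediction \citep{liben}, clustering \citep{qiu} and node classification \citep{herbster}. Von Luxburg, Radl and Hein \citep{vlrh10,vlrh14} showed that it inherits the defect of its continuous counterpart: on large neighborhood graphs, the resistance between nodes of degrees $d_i$ and $d_j$ is close to $1/d_i+1/d_j$. They proposed to remove these terms, and proved that the resulting {\it amplified commute distance} is a squared Euclidean distance. This correction is still in use \citep{damrich}. To our knowledge, it has remained open whether it, or any correction of this kind, has a meaningful large-sample limit. Later remedies replace the commute distance by another quantity, such as $p$-resistances \citep{alamgir}, Laplace transforms of hitting times \citep{hashimoto} or resistances between regions \citep{bhatta}.

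We settle this question with an idea of de Lara and Bonald \citep{delara}. They observed on a block model that the solution to a Dirichlet problem is biased by a common level, set by the seeds, and that the useful information is the deviation from the mean temperature. Their remedy, for node classification, is to {\it center} the temperatures. A resistance is also given by a Dirichlet problem, with one hot seed and one cold seed, and we analyze it through its centered temperatures. For $\eps$-graphs and nearest-neighbor graphs in any dimension $d\ge2$, with degrees growing faster than $\log n$, we prove the following.
\begin{itemize}
\item The amplified commute distance is asymptotic to $\gamma(1/d_i^2+1/d_j^2)$, for an explicit $\gamma$. This is the exact second term of the expansion of \citep{vlrh14}, where the remainder was only bounded.
\item No other choice of node terms can succeed. Any such correction that remains nonnegative is asymptotically a sum of node terms.
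\item The $\ell^1$ norm of the centered temperatures, multiplied by the resistance, converges after scaling to a true metric, uniformly over all pairs. For the $\ell^p$ norm, there is a transition governed by $n^{1-1/p}\eps^2$.
\end{itemize}

The distances in the last item are not new. For $p=1$ we get a variant of the diffusion state distance \citep{cao,cowen}, and for $p=2$ the biharmonic distance \citep{lipman}. Our contribution is their large-sample behavior. The closest analysis is that of Poisson learning, which Calder et al.\ \citep{calder} also motivate by centering. Bungert et al.\ \citep{bungert} prove its convergence, with rates, for fixed sources on $\eps$-graphs with $\eps\gg(\log n/n)^q$, $q\approx1/(3d)$. We need convergence uniformly over all sources and for $q=1/d$, and prove it without a rate.

Section \ref{sec:commute} recalls the commute distance and its amplification, and section \ref{sec:centered} defines the centered distance. The results are stated and proved in section \ref{sec:analysis}, from two lemmas established in the appendix. Section \ref{sec:conc} concludes.

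\section{Commute distance on graphs}
\label{sec:commute}

In this section, we relate the commute distance to a Dirichlet problem and describe its usual correction.

\subsection{Effective resistance}

Take a connected, unweighted graph on $n$ nodes, without loops. Let $A$ be its adjacency matrix and $D$ the diagonal matrix of the degrees $d_1,\dots,d_n$. We write $L=D-A$ for the Laplacian, $L^+$ for its pseudo-inverse and $P=D^{-1}A$ for the transition matrix. For two nodes $i\ne j$, let $b=e_i-e_j$. Their effective resistance is
$$
R_{ij}=b^TL^+b=L^+_{ii}+L^+_{jj}-2L^+_{ij}.
$$
The commute time is $R_{ij}\sum_kd_k$, so we only consider $R$.

Let $T$ be the solution to the Dirichlet problem with $T_i=1$, $T_j=0$ and $(LT)_k=0$ at all other nodes. Let $\bar T=\frac1n\sum_kT_k$. Since $LT=b/R_{ij}$, we have
\begin{equation}\label{eq:temp}
L^+b=R_{ij}\,(T-\bar T\mathbf 1).
\end{equation}

\subsection{Amplification}

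The amplified commute distance \citep{vlrh10} is
$$
C_{ij}=R_{ij}-\frac1{d_i}-\frac1{d_j}+\frac{2A_{ij}}{d_id_j}.
$$
It is the first member of a family. Let $b_s=(P^T)^sb$. From $b_s-b_{s+1}=LD^{-1}b_s$, we get
$$
b_s^TL^+b_s-b_{s+1}^TL^+b_{s+1}=b^T(P^{2s}+P^{2s+1})D^{-1}b,
$$
so that
\begin{equation}\label{eq:amp}
C^{(t)}_{ij}:=R_{ij}-\sum_{s=0}^{2t-1}b^TP^sD^{-1}b=b_t^TL^+b_t\ge0.
\end{equation}
In particular, if $\pi_i=P^Te_i$ denotes the uniform distribution on the neighbors of $i$, then
\begin{equation}\label{eq:amp1}
C_{ij}=C^{(1)}_{ij}=(\pi_i-\pi_j)^TL^+(\pi_i-\pi_j).
\end{equation}
Equivalent forms of \eqref{eq:amp1} appear in \citep{vlrh10,damrich}.

\section{Centered distance}
\label{sec:centered}

In this section, we apply the correction to the temperatures instead of the resistance.

\subsection{Definition}

For $1\le p<\infty$, let $\|v\|_p=(\frac1n\sum_k|v_k|^p)^{1/p}$. The {\it centered distance} is
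$$
\Delta_p(i,j)=R_{ij}\,\|T-\bar T\mathbf 1\|_p=\|L^+e_i-L^+e_j\|_p,
$$
where the equality follows from \eqref{eq:temp}. This is a metric on the nodes. It can be computed from resistances alone, since $L^+b$ is obtained by centering the vector $(R_{jk}-R_{ik})/2$, $k=1,\dots,n$. The analysis will show that $p=1$ is the only exponent that works in all dimensions.

\subsection{Classification}

Given labels on a set $S$ of seeds, we classify each node by a vote among its nearest seeds.

\begin{algorithm}[ht]
\caption{Nearest-seed classifier}
\label{algo}
\begin{algorithmic}[1]
\REQUIRE Resistances $R$, labeled seeds $S$, number of votes $\nu$.
\FOR{each node $i$}
\FOR{$j\in S$}
\STATE $y_k\leftarrow(R_{jk}-R_{ik})/2$ for $k=1,\dots,n$
\STATE $\Delta_1(i,j)\leftarrow\text{mean}(|y-\text{mean}(y)|)$
\ENDFOR
\STATE $\hat c_i\leftarrow$ most frequent label among the $\nu$ seeds nearest to $i$ for $\Delta_1$
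\ENDFOR
\RETURN $\hat c$
\end{algorithmic}
\end{algorithm}

\subsection{Time complexity}

One value of $\Delta_p$ requires one Dirichlet problem, as does one value of $R$. When the resistances are already known, each value costs $O(n)$ operations.

\section{Analysis}
\label{sec:analysis}

In this section, we find the limits of the amplified and centered distances on neighborhood graphs.

\subsection{Geometric model}

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded, connected open set with $C^2$ boundary. The nodes are i.i.d.\ points $X_1,\dots,X_n$, whose density $\rho$ is positive and Lipschitz on $\bar\Omega$. Let $\omega$ be the volume of the unit ball. We consider two constructions:
\begin{itemize}
\item {\bf The $\eps$-graph}, which links the points at distance at most $\eps$. We set $h=1$.
\item {\bf The $k$-nearest-neighbor graph}, symmetric or mutual. We set $\eps=(k/(n\omega))^{1/d}$ and $h=\rho^{-1/d}$.
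\end{itemize}
Throughout, we assume that
\begin{equation}\label{eq:regime}
\eps\to0,\qquad n\eps^d/\log n\to\infty .
\end{equation}
The graph is then eventually connected, with all degrees of order $n\eps^d$. At any fixed distance from the boundary, $d_i\sim n\omega\rho(X_i)(\eps h(X_i))^d$ uniformly. All statements hold almost surely with respect to the sample. The letters $c,C$ denote positive constants independent of $n$ and of the nodes.

Define
$$
N=n^2\eps^{d+2},\qquad \sigma=\frac{\omega}{2(d+2)}\,\rho^2h^{d+2},\qquad p_*=\frac d{d-2},
$$
with $p_*=\infty$ for $d=2$. Let $q_t$ be the density of a sum of $t$ independent uniform points of the unit ball, and
$$
\gamma=\omega\sum_{t\ge2}q_t(0)\quad\text{if }d\ge3,\qquad \gamma=4\log(1/\eps)\quad\text{if }d=2 .
$$

For $f\in L^\infty(\Omega)$, write $\bar f=\int f\rho$. Let $u_f$ be the solution with $\bar u_f=0$ to the Neumann problem
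\begin{equation}\label{eq:neumann}
\int\sigma\nabla u_f\cdot\nabla\varphi=\int(f-\bar f)\varphi\rho\qquad\text{for all }\varphi\in H^1(\Omega).
\end{equation}
The $W^{2,s}$ estimates for Lipschitz coefficients \citep[Section 2.4]{grisvard}, with $s>d$, give
\begin{equation}\label{eq:reg}
u_f\in C^1(\bar\Omega),\qquad\|u_f\|_{C^1(\bar\Omega)}\le C\|f\|_\infty .
\end{equation}

\subsection{Dirichlet problem}

Let $g_i=NL^+\pi_i$. This is the vector of centered temperatures when heat enters at the neighbors of $i$ and leaves uniformly. Since $e_i=\pi_i+Le_i/d_i$, we have
\begin{equation}\label{eq:split}
NL^+e_i=g_i+\frac N{d_i}\Big(e_i-\frac1n\mathbf 1\Big),\qquad \frac N{d_i}\asymp n\eps^2 .
\end{equation}
We identify vectors with functions on $\Omega$ through a partition $V_1,\dots,V_n$, built in the appendix. Uniformly in $j$, the cell $V_j$ lies within distance $o(\eps)$ of $X_j$ and has mass $\int_{V_j}\rho\sim1/n$.

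The first lemma describes $g_i$ at the scale of the domain, and the second gives its energy. Both are proved in the appendix.

\begin{lemma}\label{lem:global}
For each $x\in\bar\Omega$, there is a unique $G_x\in L^1(\Omega)$ such that $\int G_xf\rho=u_f(x)$ for all $f\in L^\infty(\Omega)$. Moreover:
\begin{enumerate}
\item[(a)] For $1\le p<p_*$, the map $x\mapsto G_x$ is continuous and injective from $\bar\Omega$ to $L^p(\rho)$, and $\max_i\|g_i-G_{X_i}\|_{L^p(\rho)}\to0$.
\item[(b)] For $p_*<p<\infty$, we have $\max_i\|g_i\|_p\le C\eps^{2-d+d/p}$.
\item[(c)] For each compact $K\subset\Omega$ and each $M$, there is $r>0$ such that, for all $x\in K$, $G_x\ge M$ almost everywhere on $B(x,r)$.
\end{enumerate}
\end{lemma}

We say that two nodes are {\it $\delta$-separated} if they are at distance at least $\delta$ from each other and from $\partial\Omega$.

\begin{lemma}\label{lem:local}
For each $\delta>0$, uniformly over $\delta$-separated nodes $i,j$,
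$$
\pi_i^TL^+\pi_i=(1+o(1))\frac\gamma{d_i^2},\qquad \pi_i^TL^+\pi_j=o\Big(\frac\gamma{d_id_j}\Big).
$$
\end{lemma}

\subsection{Additive corrections}

We first show that amplification only replaces the degrees by their squares.

\begin{theorem}\label{thm:amp}
For each $\delta>0$, uniformly over $\delta$-separated nodes $i,j$,
$$
C_{ij}=R_{ij}-\frac1{d_i}-\frac1{d_j}=(1+o(1))\,\gamma\Big(\frac1{d_i^2}+\frac1{d_j^2}\Big).
$$
\end{theorem}

\begin{proof}
These nodes are not adjacent for large $n$. Expand \eqref{eq:amp1} and apply Lemma \ref{lem:local}.
\end{proof}

One could try to subtract the new terms as well. The next result shows that this cannot succeed, even with terms that depend on the whole graph. Let $I,J$ be independent uniform nodes. Convergence in probability refers to their choice.

\begin{theorem}\label{thm:nogo}
For each $n$, let $Z_{ij}=R_{ij}-a_i-a_j+E_{ij}$, where the numbers $a_i$ are arbitrary and $NE_{IJ}\to0$ in probability. If $Z_{ij}\ge0$ for all $i\neq j$, then, with $\alpha_i=L^+_{ii}-a_i$,
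$$
\frac{Z_{IJ}}{\alpha_I+\alpha_J}\to1\quad\text{in probability.}
$$
\end{theorem}

\begin{proof}
By \eqref{eq:split}, for $i\ne j$,
\begin{equation}\label{eq:Z}
NZ_{ij}=N\alpha_i+N\alpha_j-2g_i(j)+NE_{ij}+O(\eps^2).
\end{equation}
By Lemma \ref{lem:global}(a), $g_I(J)$ is bounded in probability. It is thus enough to prove that $N\alpha_I\to+\infty$ in probability.

If this fails, there are $M$ and a compact $K\subset\Omega$ such that, along a subsequence, at least $cn$ nodes in $K$ satisfy $N\alpha_i\le M$. Let $r$ be given by Lemma \ref{lem:global}(c) for the level $M+1$. Covering $K$ by finitely many small balls, we find a set $B$ of at least $c'n$ such nodes, with diameter at most $r/2$. By Lemma \ref{lem:global}(a), we have $g_i(j)\ge M+\frac12$ for all but $o(n^2)$ pairs of $B\times B$. Then \eqref{eq:Z} gives $NZ_{ij}\le-\frac12$ for all but $o(n^2)$ of these pairs, a contradiction.
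\end{proof}

The term $E$ allows arbitrary changes on a vanishing fraction of the pairs, such as adjacent nodes. The theorem also covers the iterated amplification \eqref{eq:amp}. In that case $E_{ij}=2\sum_{s<2t}(P^s)_{ij}/d_j\ge0$, and the mean of $NE_{IJ}$ is $O(t\eps^2)$. So $C^{(t)}$ degenerates whenever $t=o(\eps^{-2})$.

\subsection{Consistency}

We come to the main positive result. For $p<p_*$, let
$$
\cD_p(x,y)=\|G_x-G_y\|_{L^p(\rho)} .
$$
By Lemma \ref{lem:global}(a) and compactness, this is a metric on $\bar\Omega$ that induces the Euclidean topology.

\begin{theorem}\label{thm:main}
Let $1\le p<\infty$ and $s_n=n^{1-1/p}\eps^2$.
\begin{enumerate}
\item[(i)] If $s_n\to0$, which is always true for $p=1$, then $p<p_*$ and
$$
\max_{i,j}\big|N\Delta_p(i,j)-\cD_p(X_i,X_j)\big|\to0 .
$$
\item[(ii)] If $s_n\to\infty$ and $p\ne p_*$, then uniformly over $i\ne j$,
$$
\Delta_p(i,j)=(1+o(1))\,n^{-1/p}\big(d_i^{-p}+d_j^{-p}\big)^{1/p}.
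$$
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:split}, we have $NL^+(e_i-e_j)=g_i-g_j+y$, where
$$
\|y\|_p=Nn^{-1/p}\big(d_i^{-p}+d_j^{-p}\big)^{1/p}+O(\eps^2).
$$
The first term is of order $s_n$. We also have
\begin{equation}\label{eq:sn}
s_n=(n\eps^d)^{1-1/p}\,\eps^{2-d+d/p},
\end{equation}
which tends to infinity if $p\ge p_*$.

In case (i), it follows that $p<p_*$ and $\|y\|_p\to0$, and Lemma \ref{lem:global}(a) gives the limit. In case (ii), it suffices to check that $\max_i\|g_i\|_p=o(s_n)$. For $p<p_*$, this maximum is bounded by Lemma \ref{lem:global}(a). For $p>p_*$, the claim follows from Lemma \ref{lem:global}(b) and \eqref{eq:sn}.
\end{proof}

For instance, the biharmonic distance is consistent if $n\eps^4\to0$, which requires $d\le3$, and it always degenerates if $d\ge5$.

The limit for $p=1$ can be written
$$
\cD_1(x,y)=\sup_{\|f\|_\infty\le1}\big(u_f(x)-u_f(y)\big).
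$$
By \eqref{eq:reg}, $\cD_1(x,y)\le C|x-y|$. The reverse inequality holds, with another constant, on each compact $K\subset\Omega$. To see this, take $f$ proportional to $\rho^{-1}\operatorname{div}(\sigma\nabla\varphi)$, where $\varphi\in C_c^\infty(\Omega)$ equals a coordinate function on $K$.

This metric also detects bottlenecks, which was the purpose of the commute distance. Let $U\subset\Omega$ have mass $\mu\in(0,1)$, and let $\varphi_U$ denote the $\rho$-average of $\varphi$ on $U$. Taking $f=1_U-1_{U^c}$ in \eqref{eq:neumann}, we find that the average of $\cD_1$ over $U\times U^c$ is at least
$$
2\mu(1-\mu)\sup_\varphi\frac{(\varphi_U-\varphi_{U^c})^2}{\int\sigma|\nabla\varphi|^2}.
$$
The supremum is the resistance between the two regions.

\subsection{Classification}

Suppose that, given the points, the labels are independent and node $i$ has label $c$ with probability $\eta_c(X_i)$. There are finitely many labels, and each $\eta_c$ is continuous almost everywhere. The seeds may depend on the points in any way, but not on the labels.

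\begin{corollary}
Assume that $\nu\to\infty$ and that each open ball meeting $\Omega$ contains at least $\nu$ seeds for large $n$. Then the excess error of Algorithm \ref{algo},
$$
\frac1n\sum_i\Big(\max_c\eta_c(X_i)-\eta_{\hat c_i}(X_i)\Big),
$$
tends to $0$ in expectation over the labels.
\end{corollary}

\begin{proof}
Fix $r>0$. By compactness, $\cD_1(x,y)\ge3a$ for some $a>0$ whenever $|x-y|\ge r$. For large $n$, a finite covering of $\bar\Omega$ shows that every node has $\nu$ seeds at $\cD_1$-distance at most $a$. By Theorem \ref{thm:main}, its $\nu$ nearest seeds for $\Delta_1$ are then within Euclidean distance $r$.

The frequency of label $c$ among these seeds estimates $\eta_c(X_i)$. Its variance is at most $1/\nu$, and its bias is at most the oscillation of $\eta_c$ on $B(X_i,r)\cap\Omega$. The excess error at $i$ is at most twice the sum of the absolute estimation errors. By the law of large numbers, the upper limit of the expected excess error is at most
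$$
2\sum_c\int\operatorname{osc}_{B(x,r)\cap\Omega}(\eta_c)\,\rho(x)\,dx,
$$
which vanishes as $r\to0$.
\end{proof}

The number of seeds may grow arbitrarily slowly, and they need not be balanced across labels.

Centering is essential here. Without it, we would use $R_{ij}\|T\|_1=L^+_{jj}-L^+_{ij}$. By \eqref{eq:split} and Lemma \ref{lem:local}, this is asymptotic to $1/d_j$ for $\delta$-separated nodes. The raw and amplified commute distances have the same bias. Take the $\eps$-graph and a fixed set of seeds, one of which has strictly larger density than the others. By Theorem \ref{thm:amp}, this seed is the nearest one, for both $R$ and $C$, to all but $o(n)$ nodes.

\section{Conclusion}
\label{sec:conc}

On large neighborhood graphs, the commute distance cannot be turned into a meaningful distance by subtracting node terms. Centering the temperatures does give one. With the $\ell^1$ norm, it converges uniformly to a metric that reflects the geometry and the bottlenecks of the data, in every dimension.

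Our proofs give no rate of convergence, and Theorem \ref{thm:main}(ii) leaves out the exponent $p_*$. They also require degrees much larger than $\log n$. The sparser graphs studied by Rupchin and Mucha \citep{rupchin} are a natural next case.

\appendix

\section*{Appendix A: Preliminaries}

We transfer the graph to $\Omega$, in the spirit of \citep{gts}.

\paragraph{Cells.} By \eqref{eq:regime}, we can choose $\theta\to0$ such that $n\eps^d\theta^{d+2}/\log n\to\infty$. Consider the Voronoi regions in $\Omega$ of a maximal $\theta\eps/2$-separated subset of $\Omega$. They have diameter at most $\theta\eps$ and volume at least $c(\theta\eps)^d$. By the Chernoff bound and the Borel--Cantelli lemma, for large $n$ the number of points in each region is within a factor $1\pm\theta$ of its mean. The rest of the appendix is deterministic.

Split each region into cells $V_j$ of equal $\rho$-mass, one for each of its points $X_j$. On $V_j$, let $\rho_n=\rho/(n\int_{V_j}\rho)$. Then $\int_{V_j}\rho_n=1/n$ and $\rho_n\to\rho$ uniformly. Means and medians below refer to $\rho_n$.

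A ball $B$ centered in $\Omega$, with radius of order $\eps$, contains $(1+O(\theta))\,n\int_{B\cap\Omega}\rho$ points. The distance from a node to its $k$-th nearest neighbor is therefore of order $\eps$. It equals $(1+o(1))\eps h(X_i)$ when $X_i$ is at distance at least $C\eps$ from $\partial\Omega$. This gives the connectivity and the degree estimates stated in section \ref{sec:analysis}.

Let $H(x,y)=1$ if $x$ and $y$ lie in the same cell or in the cells of adjacent nodes, and $H(x,y)=0$ otherwise, including outside $\Omega$. For both constructions:
\begin{itemize}
\item[(H1)] For $x,y\in\Omega$, $H(x,y)=1$ if $|x-y|\le c\eps$, and $H(x,y)=0$ if $|x-y|\ge C\eps$.
\item[(H2)] There is $\theta'\to0$ such that, for $x\in\Omega$ at distance at least $C\eps$ from $\partial\Omega$, we have $H(x,x+\eps z)=1_{\{|z|\le h(x)\}}$ unless $\big||z|-h(x)\big|\le\theta'$.
\end{itemize}

\paragraph{Energy.} Write $\partial_zv(x)=(v(x+\eps z)-v(x))/\eps$, and define
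$$
d\kappa=H(x,x+\eps z)\rho_n(x)\rho_n(x+\eps z)\,dx\,dz,\qquad \cE(u,v)=\frac12\int\partial_zu\,\partial_zv\,d\kappa .
$$
Let $\cE(v)=\cE(v,v)$. If $u$ is a vector and $v\in L^2(\Omega)$ has cell means $\hat v$, then $\cE(u,v)=u^TL\hat v/N$. Since $Lg_i=N(\pi_i-\frac1n\mathbf 1)$, we get
\begin{equation}\label{eq:weak}
\cE(g_i,v)=\int p_iv-\int\rho_nv\qquad\text{for all }v\in L^2(\Omega),
\end{equation}
where $p_i=n\rho_nA_{ij}/d_i$ on $V_j$. The function $p_i$ is a probability density, bounded by $C\eps^{-d}$ and supported in $B(X_i,C\eps)$. Note also that $g_i$ has mean zero and that
\begin{equation}\label{eq:gram}
\cE(g_i,g_j)=N\pi_i^TL^+\pi_j=\pi_j^Tg_i .
\end{equation}

\paragraph{Smoothing.} With $c$ as in (H1), let $W(x,y)$ be proportional to $(c\eps-|x-y|)_+$, normalized so that $\int_\Omega W(x,y)\,dy=1$. Then $W\le C\eps^{-d}$ and $|\nabla_xW|\le C\eps^{-d-1}$. Let $v^\circ(x)=\int_\Omega W(x,y)v(y)\,dy$. The functions $v^\circ-v$ and $\nabla v^\circ$ are the integrals of $v(y)-v(x)$ against $W$ and $\nabla_xW$. By (H1) and Jensen's inequality, for $q\ge1$,
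\begin{equation}\label{eq:smooth}
\|\nabla v^\circ\|_{L^q}^q+\eps^{-q}\|v-v^\circ\|_{L^q}^q\le C\int|\partial_zv|^q\,d\kappa .
\end{equation}

Let $m=d$ if $d\ge3$, and let $m\in(2,3)$ be arbitrary if $d=2$. If $v$ has mean zero, the Sobolev--Poincar\'e inequality on $\Omega$ and \eqref{eq:smooth} give
\begin{equation}\label{eq:sob}
\|v^\circ\|_{L^{2m/(m-2)}}\le C\cE(v)^{1/2},\qquad\|v-v^\circ\|_{L^2}\le C\eps\,\cE(v)^{1/2}.
\end{equation}
Now let $0\le f\le C\lambda^{-m}$, with $\int f\le1$ and $\lambda\ge\eps$. Applying H\"older's inequality to $v^\circ$ and $v-v^\circ$, we obtain, for $v$ of mean zero,
\begin{equation}\label{eq:dual}
\Big|\int_\Omega fv\Big|\le C\big(\lambda^{1-m/2}+\eps\lambda^{-m/2}\big)\cE(v)^{1/2}\le C\lambda^{1-m/2}\cE(v)^{1/2}.
\end{equation}

\section*{Appendix B: Proof of Lemma \ref{lem:global}}

\begin{proof}
We adapt the truncation method for elliptic equations with integrable data \citep{benilan}.

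{\it Step 1: a uniform bound.} By \eqref{eq:weak} and \eqref{eq:dual} with $\lambda=\eps$, we have $\cE(g_i)\le C\eps^{2-m}$. The equation for $g_i$ at node $j$ reads
$$
g_i(j)=\pi_j^Tg_i+\frac N{d_j}\Big(\pi_i(j)-\frac1n\Big).
$$
The first term is $O(\eps^{2-m})$ by \eqref{eq:gram} and the Cauchy--Schwarz inequality. The second is $O(\eps^{2-d})$. Thus
\begin{equation}\label{eq:sup}
\|g_i\|_\infty\le C\eps^{2-m}.
\end{equation}

{\it Step 2: tails.} Let $M_i$ be a median of $g_i$, and let $w$ be $g_i-M_i$ clipped to $[-t,t]$. Clipping is nondecreasing and 1-Lipschitz, so by \eqref{eq:weak},
$$
\cE(w)\le\cE(g_i,w)\le2t .
$$
Since $0$ is a median of $w$, \eqref{eq:sob} shows that its mean is $O(\sqrt t)$. This is at most $t/2$ in absolute value when $t$ exceeds a constant $t_0$. Apply \eqref{eq:sob} to $w$ minus its mean, and then Markov's inequality to each of the two parts. For $t\ge t_0$, we get
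$$
\big|\{|g_i-M_i|\ge t\}\big|\le Ct^{-m/(m-2)}+C\eps^2/t .
$$
By \eqref{eq:sup}, this set is empty unless $\eps^2\le Ct^{-2/(m-2)}$. Hence, for all $t>0$,
\begin{equation}\label{eq:tail}
\big|\{|g_i-M_i|\ge t\}\big|\le Ct^{-m/(m-2)} .
\end{equation}
As $g_i$ has mean zero, it follows that $|M_i|\le C$. So $g_i$ is bounded in $L^p$ for each $p<p_*$, where we take $m$ close to $2$ if $d=2$. For $p>p_*$, integrating \eqref{eq:tail} up to the level \eqref{eq:sup} gives $\|g_i\|_p^p\le C\eps^{(2-d)p+d}$. This proves (b).

{\it Step 3: gradients.} If $|\partial_zg_i(x)|>s$, then either $|\partial_zw(x)|>s$, or $|g_i-M_i|\ge t$ at $x$ or at $x+\eps z$. Therefore
$$
\kappa\{|\partial_zg_i|>s\}\le Ct/s^2+Ct^{-m/(m-2)} .
$$
The choice $t=s^{(m-2)/(m-1)}$ gives the bound $Cs^{-m/(m-1)}$. Fix $1<q<m/(m-1)$. Then
\begin{equation}\label{eq:grad}
\int|\partial_zg_i|^q\,d\kappa\le C .
\end{equation}

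{\it Step 4: the limit.} Take any sequence of nodes $i=i(n)$, along any subsequence of $n$, such that $X_i\to x_0\in\bar\Omega$. By \eqref{eq:smooth} and \eqref{eq:grad}, $g_i^\circ$ is bounded in $W^{1,q}(\Omega)$ and $g_i-g_i^\circ\to0$ in $L^q$. Along a further subsequence, $g_i$ converges in $L^1$ to some $G\in W^{1,q}(\Omega)$, with $\int G\rho=0$. By Step 2, the convergence holds in $L^p$ for all $p<p_*$.

The functions $F_n(x,z)=H(x,x+\eps z)\,\partial_zg_i(x)$ are bounded in $L^q$ and supported in a fixed bounded set. Let $O=\{(x,z):x\in\Omega,\ |z|<h(x)\}$. For $\zeta\in C_c^\infty(O)$ and large $n$, (H2) gives
$$
\iint F_n\zeta=\iint g_i(x)\,\frac{\zeta(x-\eps z,z)-\zeta(x,z)}\eps\,dx\,dz\to\iint\zeta\;z\cdot\nabla G .
$$
Outside $O$, $F_n$ is nonzero only on a set of vanishing measure. So $F_n$ converges weakly in $L^q$ to $1_O\,z\cdot\nabla G$.

Let $\varphi\in C^1(\bar\Omega)$. The product $\rho_n(x)\rho_n(x+\eps z)\,\partial_z\varphi(x)$ converges boundedly, almost everywhere, to $\rho^2\,z\cdot\nabla\varphi$. Moreover, $\frac12\rho^2\int_{|z|<h}zz^Tdz=\sigma\,\mathrm{Id}$. Passing to the limit in \eqref{eq:weak}, we obtain
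\begin{equation}\label{eq:green}
\int\sigma\nabla G\cdot\nabla\varphi=\varphi(x_0)-\int\varphi\rho .
\end{equation}
By \eqref{eq:reg}, we may take $\varphi=u_f$ in \eqref{eq:green}, and \eqref{eq:neumann} extends by density to the test function $G$. This gives $\int Gf\rho=u_f(x_0)$ for all bounded $f$, which determines $G=G_{x_0}$. Each point of $\bar\Omega$ is a limit of nodes, so $G_x$ exists for all $x$. It is bounded in $L^p$, uniformly in $x$, for each $p<p_*$.

By \eqref{eq:reg}, $\|G_x-G_y\|_{L^1(\rho)}\le C|x-y|$, and continuity in $L^p$ follows by interpolation. Injectivity follows from \eqref{eq:green}. Suppose that the maximum in (a) does not tend to $0$. We could then choose nodes with $X_i\to x_0$ and $\|g_i-G_{X_i}\|_{L^p(\rho)}\ge c$ along a subsequence. But both functions tend to $G_{x_0}$ along a further subsequence. This proves (a).

{\it Step 5: the singularity.} Choose $r_0$ such that $B(x,4r_0)\subset\Omega$ for all $x\in K$. Let $r\le r_0/2$, and let $f\ge0$ be bounded and supported in $B(x,r)$, with $\int f\rho=1$. Fix $1<p<p_*$. For bounded $f'$, \eqref{eq:neumann} gives
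$$
\int u_ff'\rho=\int u_{f'}f\rho\le\sup_y\|G_y\|_{L^p(\rho)}\,\|f'\|_{L^{p/(p-1)}(\rho)} ,
$$
so $\|u_f\|_{L^p}\le C$. Since $-\operatorname{div}(\sigma\nabla u_f)=f\rho-\rho\ge-\rho$, the local bound for supersolutions \citep[Theorem 8.17]{gt} gives $u_f\ge-C$ on $B(x,r_0)$.

Let $\Gamma$ be the Dirichlet Green function of $-\operatorname{div}(\sigma\nabla\,\cdot)$ on this ball. By the comparison principle,
$$
u_f(x)\ge\int\Gamma(x,y)f(y)\rho(y)\,dy-C .
$$
On compact subsets of the ball, $\Gamma$ is comparable to the Green function of the Laplacian, with constants that depend on $\sigma$ only through its bounds \citep{lsw}. In particular, $\Gamma(x,y)\ge c\log(r_0/r)$ for $y\in B(x,r)$. Thus $\int G_xf\rho\ge c\log(r_0/r)-C$ for all such $f$, and (c) follows.
\end{proof}

\section*{Appendix C: Proof of Lemma \ref{lem:local}}

\begin{proof}
We approximate $g_i$ in energy by an explicit function supported near $x=X_i$. All estimates are uniform over the nodes at distance at least $\delta$ from $\partial\Omega$. Set
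$$
r=\eps h(x),\quad \ell=\log(1/\eps),\quad \tau=\lfloor(\eps\ell)^{-2}\rfloor,\quad r_1=\ell^{-1/4},\quad \Lambda=\gamma\,\eps^{2-d}.
$$

{\it Step 1: a homogeneous medium.} On $L^2(\mathbb R^d)$, define
$$
\cE_x(u,v)=\frac{\rho(x)^2}2\int_{|z|\le h(x)}\int\partial_zu\,\partial_zv\,dy\,dz=\beta\int(u-Qu)v .
$$
Here $Q$ averages over balls of radius $r$, and $\beta=\rho(x)^2\omega r^d/\eps^{d+2}\asymp\eps^{-2}$. Let
$$
f_t(y)=r^{-d}q_t\Big(\frac{y-x}r\Big),\qquad \Psi=\frac1\beta\sum_{t=1}^\tau f_t .
$$
Since $Qf_t=f_{t+1}$, we have
\begin{equation}\label{eq:Psi}
\cE_x(\Psi,v)=\int(f_1-f_{\tau+1})v .
\end{equation}
The local central limit theorem for bounded densities gives $\|q_t\|_\infty\le Ct^{-d/2}$ and $q_t(0)\sim(\frac{d+2}{2\pi t})^{d/2}$. For $d=2$, this means $\omega q_t(0)\sim2/t$, while $\log\tau\sim2\ell$. Using $\int f_sf_t=r^{-d}q_{s+t}(0)$, we get in every dimension
\begin{equation}\label{eq:energy}
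\cE_x(\Psi)=\frac1{\beta r^d}\sum_{t=1}^\tau\big(q_{t+1}(0)-q_{t+\tau+1}(0)\big)\sim\frac\gamma{\omega\beta r^d}\sim\frac{N\gamma}{d_i^2}\asymp\Lambda .
\end{equation}

{\it Step 2: localization.} Let $\psi_i=\Psi1_{B(x,r_1)}$. For $t\le\tau$, Hoeffding's inequality bounds the mass of $f_t$ outside $B(x,r_1)$ by $2d\exp(-c\ell^{3/2})$. Since $\|f_t\|_\infty\le C\eps^{-d}$, the norm $\|\Psi-\psi_i\|_{L^2}$ decays faster than any power of $\eps$.

The Fourier multiplier of $\mathrm{Id}-Q$ is comparable to $\min(1,\eps^2|\xi|^2)$. By Plancherel's identity, $\|\partial_z\Psi\|_{L^2}^2\le C\cE_x(\Psi)$ for bounded $z$. We deduce:
\begin{equation}\label{eq:psi}
\|\partial_z\psi_i\|_{L^2}\le C\Lambda^{1/2},\qquad\cE_x(\psi_i)\sim\cE_x(\Psi).
\end{equation}

{\it Step 3: comparison of the energies.} We use (H1), (H2) and the continuity of $\rho$ and $h$. For base points in $B(x,2r_1)$, the density of $\kappa$ differs from $\rho(x)^21_{\{|z|\le h(x)\}}$ by at most $\zeta_n(z)$, where $\zeta_n$ is supported in a fixed ball and $\int\zeta_n\to0$. Extend $v\in L^2(\Omega)$ by zero. Then
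\begin{equation}\label{eq:compare}
|\cE(\psi_i,v)-\cE_x(\psi_i,v)|\le\int\zeta_n(z)\,\|\partial_z\psi_i\|_{L^2}\,\|\partial_zv\|_{L^2(B(x,2r_1))}\,dz .
\end{equation}
Taking $v=\psi_i$ and using \eqref{eq:psi}, we get $\cE(\psi_i)\sim\cE_x(\Psi)$. For general $v$, write $v=v^\circ+(v-v^\circ)$. By \eqref{eq:smooth}, the last factor in \eqref{eq:compare} is at most $C\cE(v)^{1/2}$.

{\it Step 4: the residual.} Let $v$ have mean zero and $\cE(v)\le1$, so that $\|v\|_{L^2}\le C$. By \eqref{eq:weak} and \eqref{eq:Psi},
$$
\cE(g_i-\psi_i,v)=\int(p_i-f_1)v+\int f_{\tau+1}v+\cE_x(\Psi-\psi_i,v)+(\cE_x-\cE)(\psi_i,v).
$$
Each of the four terms is $o(\Lambda^{1/2})$:
\begin{itemize}
\item The densities $p_i$ and $f_1$ are supported in $B(x,C\eps)$ and have the same mass. By (H2) and the degree estimate, $\|p_i-f_1\|_{L^2}=o(\eps^{-d/2})$. By \eqref{eq:smooth} and the Poincar\'e inequality for $v^\circ$, the function $v$ is within $C\eps$ of a constant in $L^2(B(x,C\eps))$. The first term is thus $o(\eps^{1-d/2})$.
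\item We have $f_{\tau+1}\le C\ell^d$. By \eqref{eq:dual} with $\lambda=1/\ell$, the second term is $O(\ell^{m/2-1})$. This is $o(\eps^{1-d/2})$ if $d\ge3$. It is $o(\ell^{1/2})$ if $d=2$, because $m<3$.
\item The third term is at most $C\eps^{-2}\|\Psi-\psi_i\|_{L^2}=o(1)$ in absolute value.
\item The fourth term is $o(\Lambda^{1/2})$ by \eqref{eq:psi} and Step 3.
\end{itemize}
Hence $\cE(g_i-\psi_i)=o(\Lambda)$, and \eqref{eq:energy} gives $\cE(g_i)\sim N\gamma/d_i^2$.

If $i$ and $j$ are $\delta$-separated, the supports of $\psi_i$ and $\psi_j$ are more than $C\eps$ apart for large $n$. Then $\cE(\psi_i,\psi_j)=0$, so $\cE(g_i,g_j)=o(\Lambda)$. Both claims now follow from \eqref{eq:gram}.
\end{proof}

\end{document}
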